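# The Price of Revising Few Coefficients in Online Learning with Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit online learning with kernels (ILK) sets one expansion coefficient per trial and never returns to it, while regularized risk minimization recomputes them all. We determine the minimax regret of randomized learners that may revise $r$ old coefficients per trial. We assume the square loss, bounded kernels and labels, comparators in the unit ball, and $T$ examples fixed in advance. Let $\tau(j)$ be a known bound on the sum of the eigenvalues of the kernel matrix beyond the $j$-th. For every $\tau$ and every $r\ge1$, the minimax regret is

$$\min_{D\ge0}\Big\{D+\sqrt{\tau(D)}+\big(D\,\tau(r)/r^2\big)^{1/3}\Big\},$$

up to factors and additive terms of order $T^{o(1)}$ and a logarithmic factor in the argument of $\tau(r)$. Without revisions the regret is of order $\sqrt T$ already in dimension two. One random revision per trial lowers it to $\tilde O(T^{1/3})$ in every fixed dimension. Moreover, $\tilde O(T^{1/4})$ revisions match unrestricted learners up to logarithms for every $\tau$, and the exponent $1/4$ is optimal. The results count coefficient changes and do not bound running time.

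**Keywords:** Online Learning, Implicit Updates, Reproducing Kernel Hilbert Spaces, Sparse Updates, Minimax Regret.

## 1. Introduction

An online kernel learner meets examples $(x_1,y_1),\dots,(x_T,y_T)$ one at a time. Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of a kernel $k$, and write $\phi_t=k(x_t,\cdot)$. Before trial $t$ the learner holds a hypothesis

$$f_t=\sum_{i<t}\alpha_{t,i}\,\phi_i,\qquad f_1=0 .$$

It predicts $f_t(x_t)=\langle f_t,\phi_t\rangle$, observes $y_t$, and chooses the coefficients of $f_{t+1}$. For the square loss, the ILK algorithm (Cheng et al., 2006; Vishwanathan and Cheng) uses the implicit update

$$f_{t+1}=f_t+\frac{\eta\,(y_t-f_t(x_t))}{1+\eta\,k(x_t,x_t)}\,\phi_t. \tag{1}$$

In their Section 3, Vishwanathan and Cheng compare ILK with a greedy learner that minimizes the regularized risk on every prefix of the data. They trace the difference to one restriction: the greedy learner may change every dual coefficient, and ILK only the newest. They show that implicit updates make the best use of that coefficient, as measured by dual progress. Their analysis does not say how much regret the restriction costs, or how far it must be relaxed to remove the cost. We answer both questions.

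An *$r$-revision learner* is a possibly randomized rule which, after each trial $t$, sets the coefficient of $\phi_t$ and changes at most $r$ other coefficients. Thus ILK has $r=0$. Throughout, $\|\phi_t\|\le1$, $|y_t|\le1$, and the sequence is fixed before learning starts. The regret is

$$\mathbb E\sum_{t=1}^T(f_t(x_t)-y_t)^2-\min_{\|u\|\le1}\sum_{t=1}^T(u(x_t)-y_t)^2 .$$

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of the kernel matrix $K=(k(x_s,x_t))_{s,t\le T}$. A *profile* is a nonincreasing function $\tau:\{0,1,\dots\}\to[0,T]$. A sequence *conforms* to $\tau$ if

$$\sum_{i>j}\mu_i\le\tau(j)\quad\text{for all }j\ge0 .$$

Let $V_r(\tau)$ be the minimax regret of $r$-revision learners over all kernels and all conforming sequences. The learner knows $T$, $r$ and $\tau$, and its computation is unrestricted. We write $V_\infty(\tau)$ when revisions are unlimited. We take $T\ge2$, put $L=\lceil\log_2T\rceil$, and use $C$ for absolute constants.

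### 1.1 Paper Contributions

Our main result, Theorem 9, determines $V_r(\tau)$ for all profiles and all $r\ge1$, with the tolerances stated in the abstract. Theorem 10 treats $r=0$. The table gives two special cases, up to factors $T^{o(1)}$.

| Spectrum | $r=0$ | $r\ge1$ |
|---|---|---|
| rank at most $d$, $d\ge2$ | $\sqrt T$ | $\min\{\sqrt T,\ d+(dT/r^2)^{1/3}\}$, if $r<d/(CL)$ |
| $\tau(j)=T(1+j)^{1-p}$, fixed $p>1$ | $\sqrt T$ | $T^{1/(p+1)}+T^{p/(3p-1)}\,r^{-(p^2-1)/(3p-1)}$ |

In the second row, no rule for choosing the newest coefficient improves on $\sqrt T$, but a single revision does so for every $p>1$. The unrestricted rate $T^{1/(p+1)}$ is reached at $r=T^{(p-1)/(p+1)^2}$, which never exceeds $T^{1/8}$. For $p=2$, the regret falls from $T^{1/2}$ to $T^{2/5}$ with one revision, and to $T^{1/3}$ with $T^{1/9}$ revisions.

Randomization is essential: a deterministic learner with one revision has regret $\Omega(\sqrt T)$ in dimension four (Theorem 11). Appendix A extends the upper bounds to the logistic loss.

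## 2. Updates with Revisions in an RKHS

We compute a deterministic reference hypothesis $w_t$, which may change all its coefficients, and maintain an unbiased estimate $f_t$ of it by sparse updates. Since the data are fixed in advance,

$$\mathbb E(f_t(x_t)-y_t)^2=(w_t(x_t)-y_t)^2+\mathbb E\langle f_t-w_t,\phi_t\rangle^2. \tag{2}$$

### 2.1 The Reference Hypothesis

Fix $\lambda\ge16$ and $M\ge2$. Starting from $w_1=0$, perform the Newton-type update

$$A_t=\lambda I+\frac1M\sum_{i\le t}\phi_i\otimes\phi_i,\qquad g_t=w_t(x_t)-y_t,\qquad w_{t+1}=w_t-g_tA_t^{-1}\phi_t .$$

Put $h_t=\langle\phi_t,A_t^{-1}\phi_t\rangle\le1/\lambda$ and $\Lambda=\ln\det(I+K/(M\lambda))$. Taking determinants on the span of the data, we have $h_t/M=1-\det A_{t-1}/\det A_t$. Hence $\sum_th_t\le M\Lambda$.

Applying the definition of $A_t$ to $A_t^{-1}\phi_t$ gives

$$w_{t+1}-w_t=\sum_{i\le t}c_{t,i}\phi_i,\qquad c_{t,i}=-\frac{g_t}{\lambda}\Big(\mathbf 1_{i=t}-\frac{\langle\phi_i,A_t^{-1}\phi_t\rangle}{M}\Big). \tag{3}$$

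**Lemma 1** *Let $\omega_1,\dots,\omega_T\in[0,1]$ be possibly random weights with $\mathbb E\sum_i\omega_i^2\le Z$, and let $s_t=\sum_{i\le t}|c_{t,i}|\,\omega_i$. Suppose that a learner satisfies $\mathbb Ef_t=w_t$ for all $t$, and*

$$\sum_t\mathbb E\langle f_t-w_t,\phi_t\rangle^2\le\kappa\sum_t\mathbb Es_t^2. \tag{4}$$

*If $\lambda^2\ge32\kappa$ and $\lambda^3\ge16\kappa Z$, its regret is at most*

$$\lambda+8M\Lambda+16\kappa Z(1+\Lambda)/\lambda^2 .$$

**Proof** Fix $\|u\|\le1$ and let $\delta_t=w_t(x_t)-u(x_t)$. Then

$$\|w_{t+1}-u\|_{A_t}^2=\|w_t-u\|_{A_{t-1}}^2+\delta_t^2/M-2g_t\delta_t+g_t^2h_t .$$

The loss of $w_t$ exceeds that of $u$ by $2g_t\delta_t-\delta_t^2$. Summing, the regret of the reference against $u$ is at most

$$\lambda-\tfrac12\sum_t\delta_t^2+\sum_tg_t^2h_t. \tag{5}$$

Since $\sum_{i\le t}\phi_i\otimes\phi_i\preceq MA_t$, we have $\sum_{i\le t}\langle\phi_i,A_t^{-1}\phi_t\rangle^2\le Mh_t$. By (3) and the Cauchy–Schwarz inequality,

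$$\mathbb Es_t^2\le\frac{2g_t^2}{\lambda^2}\Big(\mathbb E\omega_t^2+\frac{Zh_t}{M}\Big).$$

Combining this with (2), (4) and (5) bounds the learner's regret by $\lambda-\frac12\sum_t\delta_t^2+\sum_tg_t^2b_t$, where

$$b_t=h_t+\frac{2\kappa}{\lambda^2}\Big(\mathbb E\omega_t^2+\frac{Zh_t}{M}\Big)\le\frac1\lambda+\frac{2\kappa}{\lambda^2}+\frac{\kappa Z}{\lambda^3}\le\frac14 .$$

Finally $g_t^2\le2\delta_t^2+8$, so the regret is at most $\lambda+8\sum_tb_t$. Use $\sum_th_t\le M\Lambda$ to conclude. ∎

The proof also applies to $A_t=\lambda I$ and $f_t=w_t$. This learner makes no revisions, and $b_t=\|\phi_t\|^2/\lambda$. Choosing $\lambda=16+\sqrt{\tau(0)}$ recovers the familiar bound

$$V_0(\tau)\le C\big(1+\sqrt{\tau(0)}\big). \tag{6}$$

### 2.2 One Revision

Take $\omega_i=\|\phi_i\|$. After trial $t$, draw an index $i\le t$ with probability $|c_{t,i}|\omega_i/s_t$, and set

$$f_{t+1}=f_t+\frac{w_t(x_t)-f_t(x_t)}{k(x_t,x_t)}\,\phi_t+\xi_t,\qquad \xi_t=s_t\operatorname{sign}(c_{t,i})\frac{\phi_i}{\|\phi_i\|}. \tag{7}$$

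The middle term is omitted if $\phi_t=0$, and $\xi_t=0$ if $s_t=0$. The middle term is the implicit update (1) with $\eta\to\infty$ and with the reference prediction as its label. It removes the sampling error along the direction that has just been tested.

**Lemma 2** *The learner (7) makes at most one revision per trial. It is unbiased and satisfies (4) with $\kappa=1$, and one may take $Z=\tau(0)$.*

**Proof** Let $e_t=f_t-w_t$, and let $\Pi_t$ be the orthogonal projection onto the span of $\phi_t$. Since $\mathbb E\xi_t=w_{t+1}-w_t$,

$$e_{t+1}=(I-\Pi_t)e_t+(\xi_t-\mathbb E\xi_t).$$

The last term is centered and independent of $e_t$. Hence $\mathbb Ee_t=0$ for all $t$, and

$$\mathbb E\|e_{t+1}\|^2\le\mathbb E\|e_t\|^2-\mathbb E\langle e_t,\phi_t\rangle^2+s_t^2 .$$

Summing gives (4). Also $\sum_i\omega_i^2=\operatorname{tr}K\le\tau(0)$. ∎

### 2.3 Many Revisions

Drawing $r$ independent indices in (7) would give only $\kappa=1/r$. We obtain $\kappa=\tilde O(1/r^2)$ by using every sampled direction to correct the accumulated error as well.

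**Lemma 3** *Let $v=\sum_ic_iz_i$ be a finite sum in $\mathcal H$, let $s=\sum_i|c_i|\|z_i\|$, and let $N\ge1$. There are random vectors $S_0=0,S_1,\dots,S_N$ such that each $S_l-S_{l-1}$ is a multiple of a single $z_i$, and*

$$\mathbb ES_l=\frac lNv,\qquad\operatorname{Var}\langle S_l,\psi\rangle\le\frac{s^2}{N^2}\|\psi\|^2\quad\text{for all }l\text{ and all }\psi\in\mathcal H .$$

**Proof** Assume $s>0$. Let $a_1,\dots,a_N$ be independent, each equal to $\operatorname{sign}(c_i)z_i/\|z_i\|$ with probability $|c_i|\|z_i\|/s$. Write $e_l=S_l-lv/N$, and define

$$S_l=S_{l-1}+\big(s/N-\langle e_{l-1},a_l\rangle\big)a_l .$$

Since $\mathbb Ea_l=v/s$, this reads

$$e_l=(I-a_l\otimes a_l)e_{l-1}+\frac sN(a_l-\mathbb Ea_l).$$

By induction $\mathbb Ee_l=0$. The two summands are uncorrelated, because $e_{l-1}$ is centered and independent of $a_l$. Applying the induction hypothesis to $(I-a_l\otimes a_l)\psi$ gives

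$$\mathbb E\langle e_l,\psi\rangle^2\le\frac{s^2}{N^2}\,\mathbb E\big[\|\psi\|^2-\langle a_l,\psi\rangle^2\big]+\frac{s^2}{N^2}\,\mathbb E\langle a_l,\psi\rangle^2=\frac{s^2}{N^2}\|\psi\|^2. \qquad∎$$

The error left by one large update must not persist. We therefore keep replacing estimates of recent updates by finer estimates of longer blocks.

**Lemma 4** *Let $z_t\in\mathcal H$ and $(c_{t,i})_{i\le t}$ be a fixed sequence, revealed at trial $t$. Put*

$$v_t=\sum_{t'<t}\sum_{i\le t'}c_{t',i}z_i,\qquad s_t=\sum_{i\le t}|c_{t,i}|\|z_i\| .$$

*For every integer $j\ge1$ one can maintain online an unbiased estimate $\tilde v_t$ of $v_t$, with $\tilde v_1=0$, such that $\tilde v_{t+1}-\tilde v_t$ is a combination of at most $6jL$ of $z_1,\dots,z_t$, and*

$$\sum_t\operatorname{Var}\langle\tilde v_t,\phi_t\rangle\le\frac L{j^2}\sum_ts_t^2 .$$

**Proof** Set $c_{t,i}=0$ for $t>T$, and consider the dyadic subintervals of $\{1,\dots,2^L\}$. For an interval $J$ with length $n$ and last element $e$, put

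$$v_J=\sum_{t\in J}\sum_ic_{t,i}z_i,\qquad\rho_J(t)=\min\{1,(t-e)_+/n\}.$$

If $J$ has parent $J'$, put $\chi_J=\rho_J-\rho_{J'}$. For singletons $\rho_J(t)=\mathbf 1_{t>e}$, and for the whole interval $\rho_J(t)=0$ when $t\le T$. Telescoping over the $L$ lengths below $2^L$ therefore gives

$$v_t=\sum_J\chi_J(t)\,v_J .$$

The weight $\chi_J(t)$ lies in $[0,1]$ and is a multiple of $1/(2n)$. It changes by at most $1/n$ per trial, and it vanishes unless $e<t<e+3n$.

When $J$ ends, apply Lemma 3 to $v_J$ with $N=2nj$ and fresh randomness, obtaining $S^J_0,\dots,S^J_N$. Define

$$\tilde v_t=\sum_JS^J_{N\chi_J(t)} .$$

This is unbiased. On any trial at most three intervals of each length change their term, and each takes at most $2j$ steps forward or backward along its sequence. This uses at most $6jL$ of the $z_i$.

The terms are independent, so their variances add. Over all trials, $J$ contributes at most

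$$3n\Big(\frac{\sum_{t\in J}s_t}{2nj}\Big)^2\le\frac1{j^2}\sum_{t\in J}s_t^2 .$$

Summing over the $L$ lengths finishes the proof. ∎

The remaining revisions are spent on a small dictionary of examples whose span is tracked exactly.

**Lemma 5** *Let $j\ge1$. On a conforming sequence one can grow online a random dictionary of at most $12jL$ examples with the following property. If $z_t$ is the component of $\phi_t$ orthogonal to the dictionary elements chosen before trial $t$, then*

$$\mathbb E\sum_t\|z_t\|^2\le12L\,(\tau(j)+j).$$

**Proof** Let $\nu=\max\{1,\tau(j)/j\}$, and insert $\phi_t$ with probability $\varrho_t=\|z_t\|^2/\nu$. First ignore the size limit. The final index set $S$ determines every $\varrho_t$, and $\prod_{t\in S}\|z_t\|^2$ is the principal minor $\det K_S$. Hence

$$\Pr(S)=\det(K_S/\nu)\prod_{t\notin S}(1-\varrho_t).$$

Put $X=|S|+\sum_t\varrho_t$. Using $1-\varrho\le e^{-\varrho}$ and $\varrho_t\le1$,

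$$\mathbb Ee^X\le\sum_Se^{2|S|}\det(K_S/\nu)=\det(I+e^2K/\nu)\le(1+e^2T)^je^{e^2\tau(j)/\nu}\le e^{11jL}.$$

Thus $\mathbb EX\le11jL$ and $\Pr(X\ge12jL)\le1/T$.

Now stop inserting when the dictionary has $12jL$ elements. This alters the run only if $X\ge12jL$, and $\sum_t\|z_t\|^2\le T$ always. The expectation is therefore at most $11jL\nu+1$. ∎

Given $r$, let $j=\lfloor r/(18L)\rfloor$. If $j=0$, use (7). Otherwise apply Lemma 4, conditionally on the dictionary, to the coefficients (3) and the residuals $z_i$ of Lemma 5, and set

$$f_t=w_t-v_t+\tilde v_t .$$

Each $\phi_i-z_i$ lies in the span of the dictionary, and so does $w_t-v_t$. Hence $f_{t+1}-f_t$ is a combination of the dictionary elements and at most $6jL$ further examples, which makes at most $18jL\le r$ revisions.

Take $\omega_i=\|z_i\|$ when $j\ge1$. In both cases we have an unbiased $r$-revision learner that satisfies (4) with

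$$\kappa\le CL^3/r^2,\qquad Z\le CL\,(\tau(j)+j). \tag{8}$$

## 3. Limiting Sparse Updates from the Dual

For lower bounds we attach a dual variable to each update. Let $(\psi_t,y_t)_{t\le n}$ be a bounded random sequence with $y_t\in\{\pm1\}$. Let $\mathcal F_t$ be increasing $\sigma$-fields such that $\mathcal F_t$ determines the first $t-1$ pairs. Define

$$q_t=\mathbb E\Big[\sum_{s\ge t}y_s\psi_s\,\Big|\,\mathcal F_t\Big].$$

If $f_t$ is $\mathcal F_t$-measurable and square integrable, and $f_1=0$, summation by parts gives

$$\sum_{t\le n}\mathbb E(\langle f_t,\psi_t\rangle-y_t)^2\ \ge\ n-2\sum_{t\le n}\mathbb E\langle f_t,y_t\psi_t\rangle\ =\ n-2\sum_{t=2}^n\mathbb E\langle f_t-f_{t-1},q_t\rangle. \tag{9}$$

Adding independent randomness, such as the learner's, to $\mathcal F_t$ does not change $q_t$. So a learner gains little if $q_t$ is nearly orthogonal to every direction in which it can move.

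All constructions use the linear kernel and may be padded to length $T$ with zero vectors, which add no regret. A lower bound on the average regret over a random sequence implies the same bound on some fixed sequence.

### 3.1 No Revisions

Without revisions, it suffices to make $q_t$ orthogonal to the latest example. Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, and let $\sigma_0=0$. Take

$$\phi_t=\psi_t=\Big(\frac{\sigma_t}{\sqrt2},\frac1{\sqrt{2n}}\Big),\qquad\mathbb E[y_t\mid\sigma]=\frac12-\sigma_{t-1}\sigma_t\,\frac{n-t+1}{2n},$$

with the labels conditionally independent. Let $\mathcal F_t$ be generated by the first $t-1$ examples. For $t\ge2$,

$$q_t=\frac{n-t+1}{2}\Big(-\frac{\sigma_{t-1}}{n\sqrt2},\frac1{\sqrt{2n}}\Big),\qquad\text{so}\qquad\langle q_t,\phi_{t-1}\rangle=0 .$$

The conditional second moment of $\phi_t$ is a fixed positive definite matrix. A learner with finite expected loss therefore has square integrable $f_t$. By (9), every $0$-revision learner has expected loss at least $n$. The comparator $u=(0,1)$ has expected loss $n-\sqrt{n/2}+1/2$. Hence the average regret is at least

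$$\sqrt{n/2}-1/2. \tag{10}$$

### 3.2 The Cost of a Sparse Update

With revisions, $q_t$ must be nearly orthogonal to all past examples. We limit the size of the learner's updates by appending a random component that no few examples can cancel.

We use the following bound (Davidson and Szarek, 2001, Theorem II.13). For $l\le m$, the singular values of an $m\times l$ standard Gaussian matrix lie in $[\sqrt m-\sqrt l-a,\ \sqrt m+\sqrt l+a]$ with probability at least $1-2e^{-a^2/2}$.

**Lemma 6** *There is an absolute integer $C_0$ such that the following holds for $1\le r\le T$, $n\le T$ and $m_0=C_0rL$. Suppose that $|\langle q_t,\psi_i\rangle|\le\pi$ almost surely for all $i<t\le n$. Then there are random unit vectors $\zeta_t\in\mathbb R^{m_0}$ such that, on the examples $\phi_t=(\zeta_t/\sqrt2,\psi_t)$ with labels $y_t$, every $r$-revision learner has expected loss at least*

$$n-64\,m_0(r+1)\,n\pi^2 .$$

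**Proof** Draw $n$ independent uniformly random orthonormal bases of $\mathbb R^{m_0}$. Any $l\le r+1$ vectors from distinct bases are distributed as the normalized columns of a Gaussian matrix. Take $a=\sqrt{m_0}/6$, and note that $\sqrt l\le a$ for large $C_0$. Column norms are at most the largest singular value, so the normalized matrix has smallest singular value at least $1/2$, except with probability $2e^{-m_0/72}$.

There are at most $(r+1)(nm_0)^{r+1}$ choices of vectors. For large $C_0$ we can therefore fix bases for which this holds for every choice. Let $\zeta_t$ be a uniformly chosen vector of the $t$-th basis with a uniform sign, independent of everything else.

Write $f_t=(f_t',f_t'')$ and $f_t-f_{t-1}=\sum_{i<t}\beta_{t,i}\phi_i$, where $\beta_t$ has at most $r+1$ nonzero entries. Since $\zeta_t$ has mean zero and covariance $I/m_0$,

$$\mathbb E(f_t(x_t)-y_t)^2=\frac{\mathbb E\|f_t'\|^2}{2m_0}+\mathbb E(\langle f_t'',\psi_t\rangle-y_t)^2 .$$

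The choice of bases gives

$$\sum_{t\le n}\|f_t'\|^2\ge\frac14\sum_{t=2}^n\|f_t'-f_{t-1}'\|^2\ge\frac1{32}\sum_{t=2}^n\|\beta_t\|^2 .$$

In particular, $\beta_t$ is square integrable if the expected loss is finite. Moreover $\langle f_t''-f_{t-1}'',q_t\rangle\le\pi\sqrt{r+1}\,\|\beta_t\|$. Applying (9) to $f_t''$, the expected loss is at least

$$n+\sum_{t=2}^n\mathbb E\Big[\frac{\|\beta_t\|^2}{64m_0}-2\pi\sqrt{r+1}\,\|\beta_t\|\Big].$$

Minimizing each bracket proves the claim. ∎

### 3.3 A Tree of Examples

It remains to make $\pi$ small while a fixed comparator still gains. We arrange the examples in a tree. Each new positive example is offset by randomly replaying finished subtrees with negative labels. With exactly orthogonal node vectors this would give $\pi=0$. Nearly orthogonal vectors in $\mathbb R^m$ give $\pi$ of order $m^{-1/2}$, which is the source of the factor $D$ in the third term of the regret formula.

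**Lemma 7** *Let $N,m\ge1$ and $Q\ge2$ be integers, let $n=Q^N$, and let $\theta>0$. There is a random sequence $(\psi_t,y_t)_{t\le n}$ in $\mathbb R^{(N+1)m}\times\{\pm1\}$, with a filtration as above, such that:*

1. *$\|\psi_t\|^2\le2\theta^2$ for all $t$;*
2. *$|\langle q_t,\psi_i\rangle|\le2(QN+1)\,\theta^2\sqrt{\ln n/m}$ for all $i<t$;*
3. *some random unit vector $u$ satisfies $\mathbb E\sum_t(\langle u,\psi_t\rangle-y_t)^2\le n-2^{-N}\theta\sqrt n+\theta^2$.*

**Proof** For $l=0,\dots,N$, split $\{1,\dots,n\}$ into consecutive intervals of length $Q^l$, the *nodes of level $l$*. Give each level its own copy of $\mathbb R^m$. In that copy, fix unit vectors $e_B$ for the nodes of the level, with pairwise inner products at most $\iota=2\sqrt{\ln n/m}$ in absolute value. Such vectors exist by Hoeffding's inequality for normalized random sign vectors.

Let $\sigma_B$ be independent uniform signs. For $B$ of level $l$, put

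$$v_B=\theta Q^{-l/2}\sigma_Be_B,\qquad\psi_B=\sum_{A\supseteq B}v_A .$$

Then $\|\psi_B\|^2\le\theta^2\sum_lQ^{-l}\le2\theta^2$.

*The distribution of trial $t$.* Let $\{t\}=B_0\subset\dots\subset B_N$ be the nodes containing $t$. Let $E_l$ be the set of children of $B_l$ that end before $t$, so that $|E_l|\le Q-1$. Start from $a_N=2^{-N-1}$, and for $l=N,\dots,1$ define

$$b_l=\sum_{i=l}^NQ^{\,l-1-i}a_i,\qquad a_{l-1}=a_l+|E_l|\,b_l. \tag{11}$$

Since $a_i\le a_l$ for $i\ge l$, we have $b_l\le a_l/(Q-1)$ and $a_{l-1}\le2a_l$. Hence $a_0\le1/2$ and $a_0+\sum_l|E_l|b_l=2a_0-a_N\le1$.

Independently of the signs and of other trials, present:

- $(\psi_{B_0},+1)$ with probability $a_0$;
- $(\psi_B,-1)$ with probability $b_l$, for each $l$ and each $B\in E_l$;
- $(0,+1)$ with the remaining probability.

This proves the first claim. By (11), $\mathbb E[y_t\psi_t\mid\sigma]=\sum_B\gamma_{t,B}v_B$, where $\gamma_{t,B_l}=a_l$, where $\gamma_{t,B}=-b_l$ for $B\in E_l$, and where all other weights vanish.

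*Cancellation.* Let $F$ be a node that ends before $t$. Then $F$ is contained in exactly one member of exactly one $E_l$. Therefore

$$\sum_{A\supseteq F}\gamma_{t,A}\|v_A\|^2=\theta^2\Big(\sum_{i\ge l}Q^{-i}a_i-Q^{1-l}b_l\Big)=0. \tag{12}$$

*The dual variable.* Let $\mathcal F_t$ be generated by the draws of earlier trials and the signs of all nodes that begin before $t$. The other signs have conditional mean zero, so

$$q_t=\sum_{B\text{ begins before }t}\Gamma_{t,B}\,v_B,\qquad\Gamma_{t,B}=\sum_{s\ge t}\gamma_{s,B}.$$

A term in this sum vanishes unless $B$ is the root or the parent of $B$ contains $t$. At most $QN+1$ terms remain.

For $B$ of level $l$, the positive summands of $\Gamma_{t,B}$ total at most $Q^l/2$. The negative ones total at most $Q^{l+1}/(2(Q-1))\le Q^l$ in absolute value. Thus $|\Gamma_{t,B}|\le Q^l$.

For $i<t$, either $\psi_i=0$ or $\psi_i=\psi_F$ for a node $F$ that ends before $t$. In $\langle q_t,\psi_F\rangle$, the nodes $B\supseteq F$ together contribute zero, by (12) summed over the trials $s\ge t$. Any other $B$, say of level $l$, shares its copy of $\mathbb R^m$ with at most one summand of $\psi_F$. It contributes at most $Q^l\cdot\theta^2Q^{-l}\iota=\theta^2\iota$ in absolute value. This proves the second claim.

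*The comparator.* Let $u$ be the unit vector in the direction of $v_{B_N}$, the vector of the root. For every $t$ we have $\mathbb E\langle u,y_t\psi_t\rangle=a_N\theta/\sqrt n$ and $\langle u,\psi_t\rangle^2\le\theta^2/n$. Summing proves the third claim. ∎

## 4. Regret Bounds

We first record a standard bound that applies to all learners.

**Lemma 8** *If $d\ge1$ is an integer and $\tau(j)\ge d^2$ for all $j<d$, then $V_\infty(\tau)\ge d/4$.*

**Proof** Present each of $d$ orthonormal vectors $d$ times, with independent uniform signs as labels. The sequence conforms to $\tau$, and every learner has expected loss at least $d^2$. Let $Y_i$ be the sum of the labels of the $i$-th vector. Since $\mathbb EY_i^2=d$ and $\mathbb EY_i^4\le3d^2$, Hölder's inequality gives $\mathbb E|Y_i|\ge\sqrt{d/3}$. The comparator with coordinates $\operatorname{sign}(Y_i)/(2\sqrt d)$ has expected loss at most $d^2-d(1/\sqrt3-1/4)\le d^2-d/4$. ∎

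For $a\ge0$ define

$$\Psi_r(a)=\min_{D\in\{0,1,2,\dots\}}\Big\{D+\sqrt{\tau(D)}+\big(aD/r^2\big)^{1/3}\Big\}.$$

**Theorem 9** *In the setting of Section 1, there is an absolute integer $C$ such that, for all $T\ge2$, all profiles $\tau$ and all $r\ge1$,*

$$2^{-C\sqrt L}\;\Psi_r\big(\tau(CrL)\big)-1\ \le\ V_r(\tau)\ \le\ CL^2\Big(1+\Psi_r\big(\tau(\lfloor r/(18L)\rfloor)\big)\Big).$$

**Proof** *Upper bound.* The choice $D=0$ is covered by (6). For $D\ge1$, use the learner of Section 2.3 with $j=\lfloor r/(18L)\rfloor$ and

$$\lambda=C_1L^2\Big(D+\sqrt{\tau(D)}+\big(D(\tau(j)+j)/r^2\big)^{1/3}\Big),\qquad M=2+\frac{\tau(D)}{\lambda D}.$$

By (8), the conditions of Lemma 1 hold for a large absolute constant $C_1$. Separating the first $D$ eigenvalues from the rest gives

$$\Lambda\le D\ln(1+T)+\frac{\tau(D)}{M\lambda}\le3LD .$$

Lemma 1 and (8) now bound the regret by

$$\lambda+CL\Big(D+\frac{\tau(D)}\lambda\Big)+\frac{CL^5D\,(\tau(j)+j)}{r^2\lambda^2}\le C\lambda .$$

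Since $(Dj/r^2)^{1/3}\le D$, this is the stated bound.

*Lower bound.* Let $m_0=C_0rL$ as in Lemma 6, and put $a=\tau(2m_0)$ and $R=\Psi_r(a)/3$. It suffices to show $V_r(\tau)\ge2^{-C\sqrt L}R-1$. Since $V_r(\tau)\ge0$, we may assume $R\ge2$.

Let $D$ be the least index with $\tau(D)<R^2$, or $D=\infty$ if there is none. If $D\ge R$, Lemma 8 with $d=\lfloor R\rfloor$ gives regret at least $R/8$.

Suppose that $D<R$. Then $D+\sqrt{\tau(D)}<2R$, so the definition of $\Psi_r$ forces

$$aD>r^2R^3. \tag{13}$$

It follows that $a>r^2R^2$. In particular $r\le T$, and $\tau(2m_0)\ge R^2$, which implies $D>2m_0$. Apply Lemma 7 and then Lemma 6, with

$$N=\big\lfloor\sqrt{\log_2a}\big\rfloor,\qquad Q=2^N,\qquad n=Q^N,\qquad m=\Big\lfloor\frac D{2(N+1)}\Big\rfloor,\qquad\theta=\frac{\epsilon R}{\sqrt n}.$$

Here $\epsilon=2^{-C_2\sqrt L}$, and $C_2$ is a large constant chosen below. These parameters satisfy

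$$1\le N\le\sqrt L,\qquad2^{-2N-1}a\le n\le a,\qquad m\ge\frac D{4(N+1)}. \tag{14}$$

As $R^2\le a$, we have $\theta^2\le2^{2N+1}\epsilon^2\le1/4$ for large $C_2$. Hence $\|\phi_t\|\le1$.

We check that every realization conforms to $\tau$. The kernel matrix is the sum of the Gram matrix of the $\zeta_t/\sqrt2$, which has rank at most $m_0$, and the Gram matrix of the $\psi_t$.

- For $j\le2m_0$, the tail sum is at most $\operatorname{tr}K\le n\le a\le\tau(j)$.
- For $2m_0<j<D$, Weyl's inequalities bound it by $\sum_t\|\psi_t\|^2\le2\epsilon^2R^2\le R^2\le\tau(j)$.
- For $j\ge D$ it vanishes, because the dimension is $m_0+(N+1)m\le D$.

By Lemmas 6 and 7, the average regret is at least

$$2^{-N}\epsilon R-\frac14-256\,m_0(r+1)(QN+1)^2\ln n\cdot\frac{\epsilon^4R^4}{nm}. \tag{15}$$

From (13) and (14), $nm\ge r^2R^3\,2^{-2N-3}/(N+1)$. Also $m_0(r+1)\le2C_0r^2L$. So the last term of (15) is at most $2^{C_3\sqrt L}\epsilon^4R$, where $C_3$ does not depend on $C_2$. Choose $C_2$ so that $2^{C_3\sqrt L}\epsilon^3\le2^{-\sqrt L-1}$. Then (15) is at least $2^{-\sqrt L-1}\epsilon R-1/4$, as required. ∎

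The next theorem shows that, without revisions, a fast decay of the spectrum is of no help.

**Theorem 10** *In the setting of Section 1, if $\tau(0)\ge1$ and $\tau(1)\ge1/2$, then*

$$\sqrt{\lfloor\tau(0)\rfloor/2}-\tfrac12\ \le\ V_0(\tau)\ \le\ C\big(1+\sqrt{\tau(0)}\big).$$

**Proof** The upper bound is (6). For the lower bound use (10) with $n=\lfloor\tau(0)\rfloor$. That sequence has rank at most two, trace at most $n$, and second eigenvalue at most $1/2$. ∎

We next show that randomization is needed.

**Theorem 11** *For every $r\ge0$ and every deterministic $r$-revision learner, some sequence of rank at most $2r+2$ forces regret at least $\sqrt{T/(r+1)}-1/4$.*

**Proof** Let $d=2r+2$ and $\theta^2=1/(2dT)$. Use the $d$ vectors $(e_i-\mathbf 1/d,\ \theta)\in\mathbb R^d\times\mathbb R$, always with label $1$. They have norm at most one.

Let $a_{t,i}$ be the total coefficient of the $i$-th vector in $f_t$. Let $\bar a_t$ be the mean of these $d$ numbers, and let $\delta_t=\bar a_t-\min_ia_{t,i}\ge0$. At trial $t$, present a vector with the smallest coefficient. The learner is deterministic, so this defines a fixed sequence. The prediction is $\theta^2d\,\bar a_t-\delta_t$.

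The smaller half of the $a_{t,i}$ are all at least $\bar a_t-\delta_t$, so the $(r+2)$-th smallest is at most $\bar a_t+\delta_t$. An update leaves one of the $r+2$ smallest unchanged. Hence $\bar a_{t+1}\le\bar a_t+\delta_t+\delta_{t+1}$, and so $\bar a_t\le2\sum_{s\le T}\delta_s$ for all $t\le T$. The total loss is therefore at least

$$T+2\sum_t\delta_t-2\theta^2d\sum_t\bar a_t\ge T .$$

The comparator $(0,1)$ has loss $T(1-\theta)^2$. The regret is at least $2\theta T-\theta^2T$, which proves the claim. ∎

**Corollary 12** *In the setting of Section 1, the following hold.*

*(a) For sequences of rank at most $d$, and $1\le r<d/(CL)$, the minimax regret is $\min\{\sqrt T,\ d+(dT/r^2)^{1/3}\}$ up to a factor $T^{o(1)}$. The upper bound holds for all $r\ge1$, with a factor $O(L^2)$. For $r\ge d$, the minimax regret is $O(dL)$.*

*(b) For fixed $p>1$, $\tau(j)=T(1+j)^{1-p}$ and all $r\ge1$, the minimax regret is*

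$$T^{1/(p+1)}+T^{p/(3p-1)}\,r^{-(p^2-1)/(3p-1)}$$

*up to a factor $T^{o(1)}$.*

*(c) If $r\ge18L\lceil T^{1/4}\rceil$, then $V_r(\tau)\le CL^2(1+V_\infty(\tau))$ for every profile. No smaller exponent than $1/4$ has this property.*

**Proof** (a) Take $\tau(j)=T$ for $j<d$ and $\tau(j)=0$ otherwise. Then $\Psi_r(T)$ is the stated expression. It is at least $T^{1/4}$ when $r\le d$, so the additive terms in Theorem 9 are negligible. If $r\ge d$, each $w_{t+1}-w_t$ is a combination of at most $d$ examples. We may then take $f_t=w_t$ in Lemma 1, with $\lambda=16$, $M=2$ and $\kappa=0$.

(b) Both arguments of $\Psi_r$ in Theorem 9 equal $Tr^{1-p}$ up to powers of $L$. In $\Psi_r$, balancing the decreasing term $\sqrt{\tau(D)}$ against $D$ gives the first summand. Balancing it against $(TDr^{-1-p})^{1/3}$ gives $D^{3p-1}\asymp Tr^{2p+2}$ and the second summand.

(c) Let $R=\min_D\{D+\sqrt{\tau(D)}\}$, attained at $D$. For every $j<R/2$ we have $\tau(j)\ge R^2/4$, so Lemma 8 gives $V_\infty(\tau)\ge\lfloor R/2\rfloor/4$.

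Put $a=\tau(\lfloor r/(18L)\rfloor)$. If $D\le T^{1/4}$, then $a\le\tau(D)\le R^2$. If $D>T^{1/4}$, then $a/r^2\le\sqrt T\le R^2$. In both cases $(aD/r^2)^{1/3}\le R$, and Theorem 9 gives the inequality.

For optimality, take rank $d=\lceil T^{1/4}\rceil$ and $r=\lfloor T^{1/4-\epsilon}\rfloor$ with $0<\epsilon\le1/4$. By (a), the minimax regret is $T^{1/4+2\epsilon/3-o(1)}$, whereas unrestricted learners achieve $O(T^{1/4}L)$. ∎

## 5. Related Work

Besides ILK, the learners without revisions include the kernel Perceptron, NORMA without weight decay (Kivinen et al., 2004), and the passive-aggressive algorithms (Crammer et al., 2006). Regret bounds of order $\sqrt T$ are classical for explicit updates (Cesa-Bianchi et al., 1996) and for implicit ones (Kulis and Bartlett, 2010). That rate is also known to be optimal for all learners in high dimension. Theorem 10 applies in dimension two, where unrestricted learners have logarithmic regret. The primal-dual framework of Shalev-Shwartz and Singer (2006) permits changes to old dual variables, and LASVM (Bordes et al., 2005) revises a few on each trial. We know of no earlier characterization of the minimax regret in terms of the number of revisions.

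At the other extreme, log-determinant bounds go back to Vovk (2001) and Azoury and Warmuth (2001). Our reference hypothesis and the bound (5) follow the online Newton step (Hazan et al., 2007), whose kernel version is due to Calandriello et al. (2017). That algorithm updates the whole expansion.

The closest earlier results confine the updates to a dictionary. For eigenvalue decay of degree $p$, Jézéquel et al. (2019) reach the rate $T^{1/(p+1)}$ with about $T^{2p/(p^2-1)}$ dictionary points. Li and Liao (2023) reach it with about $T^{(1+5p)/(p(1+p))}$ points for $p\ge10$. Corollary 12(b) shows that the optimal number of revised coefficients is polynomially smaller, namely $T^{(p-1)/(p+1)^2+o(1)}$. Those papers aim to reduce time and memory, which we do not attempt. Limits on stored examples (Dekel et al., 2008) and on kernel evaluations (Cesa-Bianchi et al., 2015) are different restrictions, and our lower bounds allow both resources without limit.

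Several of our tools adapt known ideas. Lemma 2 combines Maurey's sampling argument with the energy identity behind normalized LMS (Hassibi et al., 1996). Lemma 3 is a second-moment, real-valued relative of the self-balancing walk of Alweiss et al. (2021) and the Gaussian fixed point walk of Liu et al. (2022). The gradual replacement of blocks in Lemma 4 follows the de-amortization of dynamic data structures (Overmars and van Leeuwen, 1981). The sampling rule in Lemma 5 is that of Bhaskara et al. (2019), which descends from Meyerson (2001). Identity (9) is the adjoint calculation of optimal control.

## 6. Outlook and Discussion

For the square loss on data fixed in advance, we have located the minimax regret between one-coefficient updates and full re-optimization. The first revision matters most. Without it, a learner cannot profit even from a two-dimensional feature space. With it, the implicit update can be used to remove the error of a sampled second-order step. Further revisions help through the single quantity $\tau(r)/r^2$.

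Some questions remain. The bounds in Theorem 9 differ by a factor $2^{O(\sqrt{\log T})}$ and by logarithms in the argument of $\tau$. The second gap matters when the spectrum falls abruptly near index $r$, as it does in rank $d$ for $d/\log T\lesssim r<d$. The lower bounds are worst-case over kernels with a given profile, so a particular kernel may be easier. They also rely on a limit for each trial, and do not cover averaged limits or a free global decay factor. Finally, a direct computation of the reference takes $O(t^2)$ operations on trial $t$, and we have not tried to reduce this cost.

## Appendix A. Upper Bounds for Other Loss Functions

Let the loss on trial $t$ be a convex function $\ell_t$ of the prediction, with a $\beta$-Lipschitz derivative on $\mathbb R$. Suppose that, on $[-1,1]$, it is $\sigma$-strongly convex and satisfies $|\ell_t'|\le G$. The logistic loss with labels $\pm1$ is an example. We show that the upper bounds in Theorems 9 and 10 still hold, with constants depending on $\beta$, $\sigma$ and $G$.

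Define

$$\tilde\ell_t(a)=\ell_t(a)+\tfrac\sigma2\,(|a|-1)_+^2 .$$

This function dominates $\ell_t$ and agrees with it at every prediction of a comparator in the unit ball. So it suffices to bound the regret for $\tilde\ell_t$, which is $\sigma$-strongly convex and $(\beta+\sigma)$-smooth on $\mathbb R$.

Run the reference with $g_t=\frac12\tilde\ell_t'(w_t(x_t))$ and $M\ge M_0=\max\{2,4/\sigma\}$. Three steps in the proof of Lemma 1 change.

1. By smoothness and unbiasedness, (2) becomes
$$\mathbb E\tilde\ell_t(f_t(x_t))\le\tilde\ell_t(w_t(x_t))+\tfrac{\beta+\sigma}2\,\mathbb E\langle f_t-w_t,\phi_t\rangle^2 .$$
2. By strong convexity, the loss of $w_t$ exceeds that of $u$ by at most $2g_t\delta_t-\frac\sigma2\delta_t^2$. So (5) holds with $\sigma/4$ in place of $1/2$.
3. The gradient satisfies $g_t^2\le\frac12G^2+\frac12(\beta+\sigma)^2\delta_t^2$.

Replace $\kappa$ by $\kappa(\beta+\sigma)/2$ in the definition of $b_t$. Whenever all $b_t\le\sigma/(2(\beta+\sigma)^2)$, the regret is then at most $\lambda+\frac12G^2\sum_tb_t$. This condition holds once the constants in the choices of $\lambda$ are large enough. Lemmas 2–5 do not involve the loss. The rest of the proof is unchanged, with $M=M_0+\tau(D)/(\lambda D)$. ∎
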